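# MULTIPLIERS OF STABLE SOLUTIONS: RECIPROCITY AND RIGIDITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Full stability of a local minimizer concerns the primal solution alone, but it controls the multipliers as well. Under parametric continuous prox-regularity and the basic constraint qualification, it forces the multiplier set to be Lipschitz continuous in the tilt vector. For strongly amenable problems that are uniformly tilt stable, the converse holds, with the same constant. A pointwise form of this principle is applied to nonlinear programs with equations and one semidefinite constraint, under Robinson's qualification and arbitrary right-hand side perturbations. There a fully stable solution is nondegenerate, or has a strictly complementary multiplier, or belongs to one explicit class in which the critical cone is half of a subspace. Unless the critical cone is a subspace or half of one, full stability in such a program therefore implies strong regularity of the primal-dual pair.

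**Keywords:** Full stability, Lagrange multipliers, amenable functions, semidefinite programming, nondegeneracy, strict complementarity.

## 1. Introduction

A solution to an optimization problem can respond well to changes in the data even when its Lagrange multipliers are not unique. Strictly convex quadratic programs with redundant linear constraints are the familiar example. The notion of full stability, due to Levy, Poliquin and Rockafellar [1], allows for this by making no demand on multipliers. We ask whether it restricts them anyway.

Let $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ be proper and lower semicontinuous, write $f_u=f(\cdot,u)$, and consider the problems

$$\mathcal P(u,v)\qquad \text{minimize } f(x,u)-\langle v,x\rangle \text{ over } x\in\mathbb R^n .$$

Fix $(\bar x,\bar u,\bar v)$ with $\bar v\in\partial_xf(\bar x,\bar u)$, where $\partial_x f(x,u)=\partial f_u(x)$. Denote by $m_\delta(u,v)$ and $M_\delta(u,v)$ the optimal value and the solution set when $x$ is confined to $|x-\bar x|\le\delta$. The point $\bar x$ is *fully stable* if, for some $\delta>0$, $M_\delta$ is single-valued near $(\bar u,\bar v)$ with $M_\delta(\bar u,\bar v)=\bar x$, and both $M_\delta$ and $m_\delta$ are Lipschitz continuous there. The stationary points and their *multipliers* are given by

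$$M(u,v)=\{x\mid v\in\partial_xf(x,u)\},\qquad Y(x,u,v)=\{y\mid (v,y)\in\partial f(x,u)\}.$$

We abbreviate $Y(\bar x,\bar u,v)$ to $Y_0(v)$.

An example suggests what to expect. Minimize $x_1+\frac12|x|^2$ on $\mathbb R^2$ subject to $\begin{pmatrix}x_1&u\\u&x_2\end{pmatrix}\succeq0$, with $(\bar x,\bar u,\bar v)=0$. The solution satisfies $x_2^3=(1+x_1)u^2$, so it is not Lipschitz in $u$. For $v_1\le1$ and $v_2\le0$, the set $Y_0(v)$ is the interval $|y|\le2\sqrt{(1-v_1)|v_2|}$, so the multipliers are not Lipschitz in $v$.

Our first result explains why these two failures occur together. For smooth problems this is the symmetry of the mixed second derivatives of $m_\delta$, known in economics as reciprocity [2]. We prove it when $m_\delta$ is nonsmooth in $u$ and the multipliers form a set.

Our second result shows that, with a semidefinite constraint, Lipschitz behavior of the multiplier set leaves little room for degeneracy. It requires only the following consequence of full stability.

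**Definition 1.1** (Lipschitz persistence). *The point $\bar x$ is Lipschitz persistent if there exists $\kappa$ such that*

$$\operatorname{dist}\big((\bar x,v),\operatorname{gph}\partial f_u\big)\le\kappa|u-\bar u|$$

*for all $(u,v)$ near $(\bar u,\bar v)$ with $v\in\partial_xf(\bar x,\bar u)$.*

Only those tilts that keep $\bar x$ stationary enter here, and $u$ is compared only with $\bar u$. No second-order condition is involved.

The gap between Hölderian and Lipschitzian dependence on $u$ was studied with coderivatives by Mordukhovich and Nghia [3]. Benko and Rockafellar [4] characterized the stronger property in which the multiplier is unique and Lipschitz in $(u,v)$. Closest to our first result is their recent paper [5]. They show that strong variational sufficiency gives uniform tilt stability and identifies the multiplier set with $\partial_um_\delta$. They then reach full stability by adding a bound on graphical derivatives of the solution mapping itself. For strongly amenable problems, we replace that bound by an exact condition on the multipliers in which only problems with the same $u$ are compared.

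In semidefinite programming, Sun [6] characterized strong regularity at a local minimizer by nondegeneracy and a strong second-order condition. Mordukhovich, Nghia and Rockafellar [7] tied this to full stability, with nondegeneracy assumed. Fusek [8] and Klatte and Kummer [9] derived nondegeneracy from the Aubin property of the *primal-dual* mapping, and Chen, Chen, Sun and Zhang [10] derived strong regularity from it at local minimizers. For one matrix inequality, we obtain these conclusions from the *primal* mapping, apart from two exceptional cases that do occur.

Three further ideas are borrowed. Walkup and Wets [11] characterized polyhedra by the Lipschitz behavior of their sections. The comparison of a sphere with a projective space in Lemma 4.2 is the device used by Barvinok [12] to bound ranks of semidefinite solutions. The matching upper and lower value estimates in §5 follow a standard method of perturbation analysis [13].

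## 2. Main Results

Notation follows [14], and $\mathbb B$ is the closed unit ball. A set-valued mapping $S$ is *Lipschitz on its domain* near $\bar w$ if, for some $\kappa$, one has $S(w)\subset S(w')+\kappa|w-w'|\mathbb B$ for all $w,w'\in\operatorname{dom}S$ near $\bar w$.

We use the hypothesis of [1; Thm. 2.3], which combines the basic constraint qualification with parametric continuous prox-regularity.

**(H)** One has $(0,y)\in\partial^\infty f(\bar x,\bar u)$ only for $y=0$. As a function on $\operatorname{gph}\partial_xf$, the value $f(x,u)$ is continuous at $(\bar x,\bar u,\bar v)$. There exists $r\ge0$ such that, for $x'$ near $\bar x$ and $(x,u,v)\in\operatorname{gph}\partial_xf$ near $(\bar x,\bar u,\bar v)$,

$$f(x',u)\ge f(x,u)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2. \tag{2.1}$$

We call $f$ *strongly amenable* if $f=g\circ\Xi$ near $(\bar x,\bar u)$, where $\Xi$ is $\mathcal C^2$, $g$ is proper, lsc and convex, and no nonzero $z\in N_{\operatorname{dom}g}(\Xi(\bar x,\bar u))$ has $\nabla_x\Xi(\bar x,\bar u)^*z=0$. This implies (H) by [1; Prop. 2.2].

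Under (H), the main theorem of [1] says that full stability is equivalent to the pair of conditions

(a) $(x',u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(v'),\ v'\ne0\ \Rightarrow\ \langle v',x'\rangle>0$,

(b) $(0,u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(0)\ \Rightarrow\ u'=0$.

By [1; Prop. 4.3], (b) is the Aubin property of $u\mapsto\operatorname{gph}\partial f_u$ at $\bar u$ for $(\bar x,\bar v)$. Together with [1; Thm. 2.3, Prop. 4.1], this gives

$$\text{full stability}\Rightarrow\text{Aubin property of }M\Rightarrow\text{(b)}\Rightarrow\text{Lipschitz persistence}. \tag{2.2}$$

**Theorem 2.1** (reciprocity). *Under (H), condition (b) implies the following.*

(b′) *There exists $\kappa$ such that, for all $(x,u,v)$ and $(x',u,v')$ in $\operatorname{gph}\partial_xf$ near $(\bar x,\bar u,\bar v)$,*

$$Y(x,u,v)\subset Y(x',u,v')+\kappa\,|(x,v)-(x',v')|\,\mathbb B .$$

*If $f$ is strongly amenable, (b) and (b′) are equivalent. In that case $\bar x$ is fully stable if and only if (a) and (b′) hold.*

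For a quantitative version, call $\bar x$ *uniformly tilt stable* if there is a $\delta>0$ with the following properties. Near $(\bar u,\bar v)$, the mapping $M_\delta$ is single-valued, agrees with $M(u,v)\cap\{x\mid|x-\bar x|<\delta\}$, and is Lipschitz in $v$ uniformly in $u$; and $M_\delta(\bar u,\bar v)=\bar x$. Under (H), full stability implies this [1; Thm. 2.3]. Put $Y_\delta(u,v)=Y(M_\delta(u,v),u,v)$.

**Theorem 2.2** (equality of constants). *Assume (H) and uniform tilt stability. On a sufficiently small open convex neighborhood $U\times V$ of $(\bar u,\bar v)$, consider the estimates*

$$|M_\delta(u,v)-M_\delta(u',v)|\le\kappa|u-u'|\quad\text{for all }u,u'\in U,\ v\in V, \tag{2.3}$$

$$Y_\delta(u,v)\subset Y_\delta(u,v')+\kappa|v-v'|\mathbb B\quad\text{for all }u\in U,\ v,v'\in V. \tag{2.4}$$

*If (2.3) holds, then $Y_\delta=\partial_um_\delta$ on $U\times V$, and (2.4) holds with the same $\kappa$. If $f$ is strongly amenable, full stability is equivalent to having (2.4) for some $\kappa$ and some such neighborhood. In that case, on every small enough such neighborhood, the least constants in (2.3) and (2.4) coincide.*

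Reciprocity shows that the good behavior of quadratic programs is special to polyhedral cones.

**Corollary 2.3** (polyhedrality). *A closed convex cone $K\subset\mathbb R^d$ with nonempty interior is polyhedral if and only if, for every linear mapping $A$ whose range meets $\operatorname{int}K$, the projection of $v$ onto $\{x\mid Ax+u\in K\}$ is Lipschitz in $(u,v)$ near $(0,0)$.*

**Proof.** For polyhedral $K$, the projection is defined everywhere and its graph is a finite union of polyhedra. It is therefore piecewise linear [14; 2.48], hence Lipschitz.

Conversely, apply Theorem 2.1 to the strongly amenable function $\frac12|x|^2+\delta_K(Ax+u)$ at the origin. The mapping $Y_0(v)=\{y\in K^\circ\mid A^*y=v\}$ is Lipschitz on its domain near $0$, and hence globally by homogeneity. Fix $e\in\operatorname{int}K$ and take $A^*y=(\langle e,y\rangle,Cy)$, with $C$ any linear mapping. Then the sections $D\cap C^{-1}(w)$ of the compact convex set $D=\{y\in K^\circ\mid\langle e,y\rangle=-1\}$ are Lipschitz in $w\in C(D)$. By [11], a closed convex set having this property for all $C$ is polyhedral. Thus $D$, $K^\circ$ and $K$ are polyhedral. □

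We turn to the semidefinite cone. Let $\mathbb S^q$ be the space of real symmetric $q\times q$ matrices with the trace inner product. For a subspace $W\subset\mathbb R^q$, let $\mathbb S(W)$ consist of the matrices with range in $W$, and $\mathbb S_+(W)$ of the positive semidefinite ones among them. The *compression* of $Z$ to $W$ is $\Pi_WZ\Pi_W$, where $\Pi_W$ is the orthogonal projector. Our model is

$$f(x,u)=f_0(x)+\delta_K(\Psi(x)+u),\qquad \Psi=(F,G),\quad K=\{0\}\times\mathbb S^q_+,\quad\bar u=0, \tag{2.5}$$

where $f_0$, $F:\mathbb R^n\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb S^q$ are $\mathcal C^2$, and $u$ ranges over $\mathbb R^p\times\mathbb S^q$.

Let $E=\ker G(\bar x)$ and $T=\ker\nabla F(\bar x)$. For $h\in T$, let $Ah$ be the compression of $\nabla G(\bar x)h$ to $E$. Put

$$L=A(T),\qquad N=\text{the orthogonal complement of }L\text{ in }\mathbb S(E).$$

*Robinson's constraint qualification* says that $\nabla F(\bar x)$ is surjective and some matrix in $L$ is positive definite on $E$. It makes $f$ strongly amenable. In its presence, *nondegeneracy* means $N=\{0\}$.

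The elements of $Y_0(v)$ are the pairs $(z,-\Gamma)$ with

$$\Gamma\in\mathbb S_+(E),\qquad\nabla f_0(\bar x)+\nabla F(\bar x)^*z-\nabla G(\bar x)^*\Gamma=v. \tag{2.6}$$

Since $\Gamma$ determines $z$, we also call $\Gamma$ a multiplier. For any multiplier $\Gamma$ at $\bar v$, the *critical cone* is

$$\mathcal C=\{h\in T\mid Ah\succeq0,\ \langle\nabla f_0(\bar x)-\bar v,h\rangle=0\}=\{h\in T\mid Ah\in\mathbb S_+(E\cap\ker\Gamma)\}. \tag{2.7}$$

A *half-subspace* is a set $\{h\in H\mid\langle a,h\rangle\ge0\}$, where $H$ is a subspace and $0\ne a\in H$.

**Theorem 2.4** (semidefinite rigidity). *In the model (2.5), under Robinson's constraint qualification, the following are equivalent.*

(A) *$\bar x$ is Lipschitz persistent.*

(B) *$Y_0$ is Lipschitz on its domain near $\bar v$.*

(C) *At least one of these alternatives holds at $\bar v$:*

&emsp;(i) *$\bar x$ is nondegenerate;*

&emsp;(ii) *some multiplier has range $E$ (strict complementarity);*

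&emsp;(iii) *the multiplier $\bar\Gamma$ is unique, $W=E\cap\ker\bar\Gamma$ has dimension at least $2$, and compression to $W$ maps $N$ bijectively onto $\{Z\in\mathbb S(W)\mid\langle B,Z\rangle=0\}$ for some $B\in\mathbb S(W)$ positive definite on $W$.*

*The critical cone is a subspace in case (ii) and a half-subspace in case (iii). In particular, (C) holds whenever $\bar x$ is fully stable, or merely satisfies (b).*

The three theorems are proved in §5. By Theorem 2.4, a fully stable solution of this model with more than one multiplier has a strictly complementary one. We do not claim that (C) and (a) together suffice for full stability. What (C) characterizes exactly is Lipschitz persistence.

**Corollary 2.5** (from primal to primal-dual stability). *In the setting of Theorem 2.4, let $\bar x$ be locally optimal in $\mathcal P(0,\bar v)$, and suppose $\mathcal C$ is neither a subspace nor a half-subspace. The following are equivalent.*

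(1) *$\bar x$ is fully stable.*

(2) *$M$ has the Aubin property at $(0,\bar v)$ for $\bar x$.*

(3) *For some $\bar y\in Y_0(\bar v)$, the mapping $(u,v)\mapsto\{(x,y)\mid y\in Y(x,u,v)\}$ has a single-valued Lipschitz localization at $(0,\bar v)$ for $(\bar x,\bar y)$. That is, $(\bar x,\bar y)$ is strongly regular.*

**Proof.** By (2.2), (1) implies (2). Under (2), Theorem 2.4 gives nondegeneracy. For $(x,u)$ near $(\bar x,0)$, let $\Pi(x,u)$ be the spectral projector of the matrix component of $\Psi(x)+u$ for its eigenvalues near $0$. Every multiplier at $(x,u,v)$ solves the linear system

$$\nabla F(x)^*z-\nabla G(x)^*\Gamma=v-\nabla f_0(x),\qquad\Gamma-\Pi(x,u)\Gamma\Pi(x,u)=0 .$$

The operator on the left is $\mathcal C^1$ in $(x,u)$ and injective at $(\bar x,0)$. So the multiplier is the restriction of a $\mathcal C^1$ function of $(x,u,v)$, and the primal-dual mapping inherits the Aubin property. The main theorem of [10] says that, at a local minimizer of a nonlinear semidefinite program, this Aubin property is equivalent to strong regularity. Hence (3) holds.

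Under (3), the convex set $Y_0(\bar v)$ is $\{\bar y\}$. By Proposition 3.1 below, all multipliers at nearby triples are close to $\bar y$, so $M$ has a single-valued Lipschitz localization. The local minimizer $\bar x$ is then strict. By [1; Prop. 3.5], $M_\delta$ agrees with that localization for small $\delta$, and $m_\delta$ is Lipschitz. This is (1). □

**Corollary 2.6** (linear matrix inequalities). *Let $G:\mathbb R^n\to\mathbb S^q$ be linear, with a positive definite matrix in its range. The projection of $v$ onto $\{x\mid G(x)+u\succeq0\}$ is Lipschitz in $(u,v)\in\mathbb S^q\times\mathbb R^n$ near $(0,0)$ if and only if $G$ is surjective or has rank one.*

**Proof.** Take $f_0=\frac12|x|^2$ and $(\bar x,\bar v)=0$. The only multiplier is $0$, so (ii) fails. Alternative (i) says that $G$ is surjective, and (iii) says that its range is $\mathbb RB$.

Conversely, if $G$ is surjective, the feasible set is a fixed convex cone translated by a linear function of $u$. If $G(x)=\langle a,x\rangle B$ with $B\succ0$, it is the half-space $\langle a,x\rangle\ge\lambda_{\max}(-B^{-1/2}uB^{-1/2})$. The projection is Lipschitz in both cases. □

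Both exceptions occur at fully stable, degenerate solutions. With $n=1$, $q\ge2$, $G(x)=xI$ and $f_0=\frac12x^2$, the solution is $\max\{v,\lambda_{\max}(-u)\}$. At $\bar x=0$ this falls under (iii) when $\bar v=0$, and under (ii) when $\bar v<0$.

A richer instance of (ii) is the semidefinite formulation of the nuclear norm. Let $x$ range over block-diagonal matrices with two blocks of orders $q_1$ and $q_2$, and take $G(x)=x$, $f_0(x)=\operatorname{tr}x$ and $(\bar x,\bar v)=0$. The multiplier set has dimension $q_1q_2$.

To see that this solution is fully stable, suppose first that $v=0$ and $u$ has zero diagonal blocks. Conjugation by $\operatorname{diag}(I,-I)$ shows that a feasible $x$ satisfies both $x+u\succeq0$ and $x-u\succeq0$. In an eigenbasis of $u$ this gives $x_{ii}\ge|u_{ii}|$, with equality for all $i$ only when $x=(u^2)^{1/2}$. That matrix is block-diagonal, feasible and Lipschitz in $u$. Diagonal blocks of $u$ are absorbed by a translation, and small tilts by congruence with $(I-v)^{1/2}$.

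## 3. Multipliers Under the Constraint Qualification

We first record the local properties of $Y$, and then reduce the study of (b) and (b′) to the uniformly tilt stable case.

**Proposition 3.1** (local properties of multipliers). *Assume (H). Near $(\bar x,\bar u,\bar v)$, the mapping $Y$ is bounded, has closed graph, and has domain $\operatorname{gph}\partial_xf$. If $f$ is strongly amenable, $Y$ is also convex-valued there, and after enlarging $r$ one has*

$$f(x',u')\ge f(x,u)+\langle v,x'-x\rangle+\langle y,u'-u\rangle-\tfrac r2\big(|x'-x|^2+|u'-u|^2\big) \tag{3.1}$$

*for $(x',u')$ near $(\bar x,\bar u)$, $(x,u,v)$ near $(\bar x,\bar u,\bar v)$, and $y\in Y(x,u,v)$.*

**Proof.** The domain is identified in [1; Prop. 3.4]. By [1; Prop. 3.2], $\operatorname{gph}\partial_xf$ is locally closed and $f$ is continuous on it locally. Limits along this graph are therefore $f$-attentive, and [14; 8.7] gives closedness of $\operatorname{gph}Y$. The same result shows that an unbounded sequence of multipliers would yield $(0,y)\in\partial^\infty f(\bar x,\bar u)$ with $|y|=1$, contrary to (H).

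In the amenable case, the chain rule [14; 10.6] gives $\partial f(x,u)=\nabla\Xi(x,u)^*\partial g(\Xi(x,u))$, which is convex. The vectors $z\in\partial g(\Xi(x,u))$ with $\nabla_x\Xi(x,u)^*z=v$ are locally uniformly bounded [1; (2.14)]. Now (3.1) follows from

$$f(x',u')-f(x,u)\ge\langle z,\Xi(x',u')-\Xi(x,u)\rangle$$

and Taylor's formula. □

For $s>r$, let $f^s(x,u)=f(x,u)+\frac s2|x-\bar x|^2$. A superscript $s$ marks the objects associated with $f^s$.

**Proposition 3.2** (regularization). *Assume (H). Then $f^s$ satisfies (H), and $\bar x$ is uniformly tilt stable for $f^s$ with any small $\delta$. Each of (b) and (b′) holds for $f^s$ exactly when it holds for $f$. If $f$ is strongly amenable, then for $(u,v)$ near $(\bar u,\bar v)$ every $y\in Y^s_\delta(u,v)$ is a regular subgradient of $m^s_\delta(\cdot,v)$ at $u$.*

**Proof.** Passing from $f$ to $f^s$ transforms subgradients by the affine bijection $(x,v)\mapsto(x,v+s(x-\bar x))$. It leaves $u$, $y$ and horizon subgradients unchanged. This preserves (H), (b′), and the Aubin property that expresses (b).

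For $f^s$, the last term of (2.1) becomes $+\frac{s-r}2|x'-x|^2$. For small $\delta$ and $(u,v)$ near $(\bar u,\bar v)$, a stationary point in the $\delta$-ball is thus the only element of $M^s_\delta(u,v)$. In particular, $M^s_\delta(\bar u,\bar v)=\{\bar x\}$. By [1; Prop. 3.5], $M^s_\delta(u,v)$ is nonempty and interior to the ball for nearby parameters, so it consists of stationary points. Adding the growth inequalities for two tilts gives the Lipschitz constant $(s-r)^{-1}$ in $v$.

In the amenable case, (3.1) gives, for $y\in Y^s_\delta(u,v)$ and $|x'-\bar x|\le\delta$,

$$f^s(x',u')-\langle v,x'\rangle\ge m^s_\delta(u,v)+\langle y,u'-u\rangle-\tfrac r2|u'-u|^2 .$$

Minimizing over $x'$ proves the last assertion. □

**Proposition 3.3** (mixed differences). *Assume (H) and uniform tilt stability. Then (b) is equivalent to full stability, and also to having (2.3) locally for some $\kappa$. Likewise, (b′) is equivalent to having (2.4) locally for some $\kappa$. On a small open convex neighborhood $U\times V$, (2.3) holds with a given $\kappa$ if and only if*

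$$m_\delta(\cdot,v)-m_\delta(\cdot,v')\ \text{ is Lipschitz on }U\text{ with constant }\kappa|v-v'|,\ \text{ for all }v,v'\in V. \tag{3.2}$$

**Proof.** By [1; Prop. 3.5], $m_\delta$ is Lipschitz near $(\bar u,\bar v)$ and $M_\delta$ is continuous at that point. Let $\ell$ be a uniform Lipschitz constant of $M_\delta$ in $v$. The mappings $v\mapsto(M_\delta(u,v),v)$ are then uniformly bi-Lipschitz local parameterizations of $\operatorname{gph}\partial f_u$. This proves the assertion about (b′).

Estimate (2.3) gives full stability, which gives (b). Suppose conversely that (b) holds, with Aubin constant $\kappa_0$, and let $x=M_\delta(u,v)$. Some $(x'',v'')\in\operatorname{gph}\partial f_{u'}$ lies within $\kappa_0|u-u'|$ of $(x,v)$. Since $x''=M_\delta(u',v'')$, we get

$$|M_\delta(u',v)-x|\le(1+\ell)\kappa_0|u-u'|.$$

Finally, $-M_\delta(u,\cdot)$ is a continuous selection of supergradients of the concave function $m_\delta(u,\cdot)$, so it is the gradient. Hence (2.3) says that $m_\delta(u,\cdot)-m_\delta(u',\cdot)$ is Lipschitz on $V$ with constant $\kappa|u-u'|$. Both this statement and (3.2) amount to

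$$|m_\delta(u,v)-m_\delta(u',v)-m_\delta(u,v')+m_\delta(u',v')|\le\kappa|u-u'||v-v'|.\qquad\square$$

## 4. Sections of the Semidefinite Cone

This section uses only linear algebra and topology. We identify $\mathbb S(E)$ with the symmetric operators on $E$. Let $L\subset\mathbb S(E)$ be a subspace containing a positive definite element. Let $N=L^\perp$, let $\pi$ be the orthogonal projection onto $L$, and define

$$\Phi(P)=(P+N)\cap\mathbb S_+(E)\quad\text{for }P\in L .$$

The graph of $\Phi$ is closed. Pairing with a positive definite element of $L$ shows that $\Phi$ is locally bounded. Fix $\bar P\in\operatorname{dom}\Phi$.

Call a nonzero subspace $V\subset E$ *occupied* if $L\cap\mathbb S_+(V)\ne\{0\}$. Normalizing by the trace shows that the occupied subspaces of a given dimension form a closed set.

The compression of $N$ to $V$ is the orthogonal complement of $L\cap\mathbb S(V)$ in $\mathbb S(V)$. Separation therefore gives

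$$V\text{ is unoccupied}\iff\text{some }Z\in N\text{ is positive definite on }V. \tag{4.1}$$

We also use the following consequence of the Schur complement formula:

$$\Gamma\succeq0,\ \ Z\text{ positive definite on }\ker\Gamma\ \Longrightarrow\ \Gamma+tZ\succ0\text{ for small }t>0. \tag{4.2}$$

**Lemma 4.1** (openness). *Suppose $\Phi$ is Lipschitz on its domain near $\bar P$. Let $\bar\Gamma\in\Phi(\bar P)$, and let $V\subset\ker\bar\Gamma$ be occupied. Then every subspace of $E$ of the same dimension that is close enough to $V$ is occupied.*

**Proof.** Let $\kappa$ be a Lipschitz constant on an open neighborhood $O$ of $\bar P$. Suppose $V^\nu\to V$ with $V^\nu$ unoccupied, and write $\Pi^\nu=\Pi_{V^\nu}$. The matrices

$$\Gamma^\nu=(I-\Pi^\nu)(\bar\Gamma+\varepsilon I)(I-\Pi^\nu)$$

are positive semidefinite, have kernel $V^\nu$, and converge to $\bar\Gamma+\varepsilon(I-\Pi_V)$. Fix $\varepsilon>0$ so small that $\pi\Gamma^\nu\in O$ for all large $\nu$.

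Fix such a $\nu$. By (4.1), there exists $Z\in N$ with $Z-I$ positive definite on $V^\nu$. By (4.2), $\pi(\Gamma^\nu-tI)$ lies in $O\cap\operatorname{dom}\Phi$ for small $t>0$. The Lipschitz property then provides

$$\Gamma'\in\Phi(\pi(\Gamma^\nu-tI))\quad\text{with}\quad|\Gamma'-\Gamma^\nu|\le\kappa t|I| .$$

Put $Z^\nu=I+(\Gamma'-\Gamma^\nu)/t$. Then

$$Z^\nu\in N,\qquad |Z^\nu|\le(1+\kappa)|I|,\qquad \Pi^\nu Z^\nu\Pi^\nu\succeq\Pi^\nu .$$

A cluster point of $Z^\nu$ belongs to $N$ and is positive definite on $V$, contradicting (4.1). □

**Lemma 4.2** (topological obstruction). *Let $W\subset E$ be occupied, and let $\rho$ be the least dimension of an occupied subspace of $W$. Suppose that every $\rho$-dimensional subspace $V\subset W$ is occupied. Then each $L\cap\mathbb S(V)$ is a line, spanned by a matrix positive definite on $V$. Moreover, either $\rho=1$ or $\rho=\dim W$.*

**Proof.** By minimality of $\rho$, every nonzero element of $L\cap\mathbb S_+(V)$ is positive definite on $V$. Let $B$ be one. If $L\cap\mathbb S(V)$ contained $P\notin\mathbb RB$, the line $B+\mathbb RP$ would leave $\mathbb S_+(V)$ through a nonzero matrix singular on $V$. Hence $L\cap\mathbb S(V)=\mathbb RB$.

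Suppose $\rho<\dim W$. Choose $V_0\subset W$ of dimension $\rho+1$, and consider the compact convex set

$$D=\{P\in L\cap\mathbb S_+(V_0)\mid\operatorname{tr}P=1\}.$$

Each hyperplane of $V_0$ is the range of exactly one element of $D$. The average of two such elements is positive definite on $V_0$. Therefore the relative boundary of $D$ consists precisely of its elements that are singular on $V_0$, and all of these have rank $\rho$.

Assigning to each of them its kernel in $V_0$ gives a continuous bijection from that relative boundary onto the projective space $\mathbb RP^\rho$. By compactness, this bijection is a homeomorphism. But the relative boundary of $D$ is a topological sphere, whereas $\mathbb RP^\rho$ has fundamental group of order two when $\rho\ge2$. Thus $\rho=1$. □

**Proposition 4.3** (Lipschitz sections). *The mapping $\Phi$ is Lipschitz on its domain near $\bar P$ if and only if one of the alternatives (i), (ii), (iii) of Theorem 2.4 holds. Here (i) means $N=\{0\}$, and "multiplier" means an element of $\Phi(\bar P)$.*

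**Proof of necessity.** Suppose (ii) fails. Take any $\bar\Gamma\in\Phi(\bar P)$ and let $W=\ker\bar\Gamma\ne\{0\}$. By (4.1) and (4.2), $W$ is occupied.

Let $\rho$ be the least dimension of an occupied subspace of $W$. In the connected Grassmannian of $\rho$-dimensional subspaces of $W$, the occupied ones form a nonempty closed set. By Lemma 4.1 this set is also open. So all of them are occupied, and Lemma 4.2 applies.

If $\rho=1$, Lemma 4.1 shows that $ww^*\in L$ for all $w$ in a nonempty open subset of $E$. The quadratic form of any $Z\in N$ vanishes on that set. Hence $N=\{0\}$, which is (i).

Otherwise $\rho=\dim W\ge2$ and $L\cap\mathbb S(W)=\mathbb RB$, where $B$ is positive definite on $W$ and $\operatorname{tr}B=1$. The compression of $N$ to $W$ is then the hyperplane $B^\perp$ of $\mathbb S(W)$. We show that compression is injective on $N$.

Use blocks relative to $E=R\oplus W$, where $R$ is the range of $\bar\Gamma$. Let $Z\in N$ have $Z_{WW}=0$. Given a linear mapping $C:W\to R$, put $J_tw=w+tCw$. By Lemma 4.1, for small $t$ there exists $B_t\in L\cap\mathbb S_+(J_tW)$ of trace one. All cluster points of $B_t$ as $t\to0$ lie in $L\cap\mathbb S_+(W)$, so $B_t\to B$. We have $B_t=J_tD_tJ_t^*$ with $D_t=(B_t)_{WW}\to B$, and therefore

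$$0=\langle Z,B_t\rangle=2t\,\langle Z_{RW},CD_t\rangle+t^2\langle Z_{RR},CD_tC^*\rangle .$$

Dividing by $t$ and letting $t\to0$ gives $\langle Z_{RW},CB\rangle=0$ for every $C$, so $Z_{RW}=0$. Dividing by $t^2$ now gives $\langle Z_{RR},CBC^*\rangle=0$ for every $C$. Taking $C$ of rank one yields $Z_{RR}=0$. Thus $Z=0$.

For any $\Gamma\in\Phi(\bar P)$, the compression of $\Gamma-\bar\Gamma\in N$ to $W$ is positive semidefinite and orthogonal to $B$. It vanishes, so $\Gamma=\bar\Gamma$. This establishes (iii).

**Proof of sufficiency.** Case (i) is immediate.

In case (ii), choose $\Gamma^\circ\in\Phi(\bar P)$ with $\Gamma^\circ\succeq2\alpha I$, where $\alpha>0$. For $P,P'$ near $\bar P$ and $\Gamma\in\Phi(P)$, the affine set $P'+N$ contains both

$$\Gamma+P'-P\succeq-|P'-P|I\qquad\text{and}\qquad\Gamma^\circ+P'-\bar P\succeq\alpha I .$$

Their convex combination with weight $|P'-P|/\alpha$ on the second lies in $\Phi(P')$. By local boundedness, it is within a fixed multiple of $|P'-P|$ of $\Gamma$.

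In case (iii), a matrix $\Gamma$ near $\bar\Gamma$ is positive semidefinite exactly when its Schur complement is. Write that complement as

$$\Gamma_{WW}-\Gamma_{WR}\Gamma_{RR}^{-1}\Gamma_{RW}=\Sigma+\theta I_W,\qquad\Sigma\in B^\perp,\ \theta\in\mathbb R .$$

Its derivative at $\bar\Gamma$ is compression to $W$. By (iii), $\Gamma\mapsto(\pi\Gamma,\Sigma)$ is thus a local diffeomorphism onto a neighborhood of $(\bar P,0)$ in $L\times B^\perp$. In these coordinates $\theta=\theta(P,\Sigma)$ is smooth. Also $\nabla_\Sigma\theta(\bar P,0)=0$, because $N$ compresses into $B^\perp$.

Positive semidefiniteness now reads

$$\psi(P,\Sigma):=\theta(P,\Sigma)+\lambda_{\min}(\Sigma)\ge0 .$$

No nonzero element of $B^\perp$ is positive semidefinite, so $\lambda_{\min}(\Sigma)\le-2a|\Sigma|$ for some $a>0$. Restrict the coordinates to a product of balls on which $\theta$ has Lipschitz constant $a$ in $\Sigma$ and $\ell$ in $P$. There

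$$\psi(P,t\Sigma)\ge\psi(P,\Sigma)+a(1-t)|\Sigma|\quad\text{for }0\le t\le1. \tag{4.3}$$

Since $\Phi(\bar P)=\{\bar\Gamma\}$, the whole of $\Phi(P)$ lies in this chart for $P$ near $\bar P$. If such a $P'$ belongs to $\operatorname{dom}\Phi$, then (4.3) gives $\psi(P',0)\ge0$.

Now let $\psi(P,\Sigma)\ge0$, so that $\psi(P',\Sigma)\ge-\ell|P-P'|$. Move $\Sigma$ toward the origin by the distance $\min\{|\Sigma|,\ell|P-P'|/a\}$. The resulting $\Sigma'$ has $\psi(P',\Sigma')\ge0$, either by (4.3) or because $\Sigma'=0$. This proves the Lipschitz property. □

## 5. Proofs of the Main Results

**Proof of Theorems 2.1 and 2.2.** In the first two steps we assume (H) and uniform tilt stability, and take $U\times V$ small enough for the conclusions of §3.

*Step 1: from solutions to multipliers.* Suppose (2.3) holds. By (3.2) and the sum rule for Lipschitz functions [14; 9.13, 10.10],

$$\partial_um_\delta(u,v)\subset\partial_um_\delta(u,v')+\kappa|v-v'|\mathbb B. \tag{5.1}$$

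It remains to show that $Y_\delta=\partial_um_\delta$. Let $x=M_\delta(u,v)$. For regular subgradients we claim that

$$y\in\hat\partial_um_\delta(u,v)\iff(v,y)\in\hat\partial f(x,u). \tag{5.2}$$

The forward implication holds because $f(x',u')\ge m_\delta(u',v)+\langle v,x'\rangle$ near $(x,u)$, with equality at $(x,u)$. For the reverse implication, put $x'=M_\delta(u',v)$ in the regular subgradient inequality for $f$. By (2.3), its error term is $o(|u'-u|)$.

Taking limits in (5.2) with $v$ fixed gives $\partial_um_\delta(u,v)\subset Y_\delta(u,v)$. These limits are $f$-attentive because $M_\delta$ and $m_\delta$ are continuous.

Conversely, let $y\in Y_\delta(u,v)$. There exist $(v^\nu,y^\nu)\in\hat\partial f(x^\nu,u^\nu)$ with $(x^\nu,u^\nu,v^\nu,y^\nu)\to(x,u,v,y)$. Since $v^\nu\in\partial_xf(x^\nu,u^\nu)$, eventually $x^\nu=M_\delta(u^\nu,v^\nu)$. By (5.2) and (5.1),

$$y^\nu\in\partial_um_\delta(u^\nu,v)+\kappa|v^\nu-v|\mathbb B .$$

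In the limit, $y\in\partial_um_\delta(u,v)$. Thus $Y_\delta=\partial_um_\delta$, and (5.1) is (2.4).

*Step 2: from multipliers to solutions.* Suppose (2.4) holds together with

$$Y_\delta(u,v)\subset\hat\partial_um_\delta(u,v)\quad\text{on }U\times V. \tag{5.3}$$

Fix $v,v'\in V$. For almost every $u$, both of the Lipschitz functions $m_\delta(\cdot,v)$ and $m_\delta(\cdot,v')$ are differentiable at $u$. At such a point, (5.3) reduces the nonempty sets $Y_\delta(u,v)$ and $Y_\delta(u,v')$ to the two gradients. By (2.4), these gradients differ by at most $\kappa|v-v'|$. Since $U$ is convex, (3.2) follows, and hence so does (2.3) with the same $\kappa$.

*Step 3: Theorem 2.1.* By Proposition 3.2 we may replace $f$ by $f^s$. Proposition 3.3 translates (b) into (2.3) and (b′) into (2.4). Step 1 then shows that (b) implies (b′). If $f$ is strongly amenable, Proposition 3.2 supplies (5.3) for $f^s$, and Step 2 gives the converse.

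*Step 4: Theorem 2.2.* Its first assertion is Step 1. Let $f$ be strongly amenable. The equivalence of full stability with (2.4) follows from Theorem 2.1 and Proposition 3.3. Under full stability, (2.3) holds locally with some constant, so (5.2) is available. By (3.1), every multiplier gives a regular subgradient of $f$, and (5.3) follows. Steps 1 and 2 now show that (2.3) and (2.4) admit the same constants. □

**Proof of Theorem 2.4.**

*(A) implies (B).* Let $\kappa$ be as in Definition 1.1. Take $v,v'\in\operatorname{dom}Y_0$ near $\bar v$, a multiplier $y\in Y_0(v)$, and a unit vector $e$ in the space of $u$. For small $t>0$, there exists $(x_t,v_t)\in\operatorname{gph}\partial f_{te}$ within $\kappa t$ of $(\bar x,v')$. Choose $y_t\in Y(x_t,te,v_t)$. By Proposition 3.1, $y_t$ has a cluster point $y'\in Y_0(v')$ as $t\searrow0$.

Adding the two instances of (3.1) for these points gives

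$$\langle v_t-v,x_t-\bar x\rangle+t\langle y_t-y,e\rangle\ge-r(1+\kappa^2)t^2 .$$

Divide by $t$ and pass to the limit to obtain

$$\langle y,e\rangle\le\langle y',e\rangle+\kappa|v-v'|.$$

The set $Y_0(v')$ is compact and convex, and $e$ was arbitrary. Therefore $y\in Y_0(v')+\kappa|v-v'|\mathbb B$.

*(B) implies (A).* Let $\kappa$ be a constant for (B). Fix a small $u$ and a point $v\in\operatorname{dom}Y_0$ near $\bar v$. All $O$-terms below are uniform in $v$. Define

$$\varphi(v')=\sup\{\langle y,u\rangle\mid y\in Y_0(v')\}.$$

This function is concave because $\operatorname{gph}Y_0$ is convex, and it is never $+\infty$ by the constraint qualification. By (B), $v$ is a local, hence global, minimizer of the convex function $-\varphi+\kappa|u|\,|\cdot-v|$. The convex sum rule gives $h$ with $|h|\le\kappa|u|$ and

$$\varphi(v')\le\varphi(v)-\langle h,v'-v\rangle\quad\text{for all }v'.$$

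Taking $v'=\nabla f_0(\bar x)+\nabla\Psi(\bar x)^*y$, we find

$$\langle y,u+\nabla\Psi(\bar x)h\rangle\le\varphi(v)-\langle\nabla f_0(\bar x)-v,h\rangle\quad\text{for all }y\in N_K(\Psi(\bar x)).$$

As $y$ ranges over a cone, this means

$$u+\nabla\Psi(\bar x)h\in T_K(\Psi(\bar x)),\qquad\langle\nabla f_0(\bar x)-v,h\rangle\le\varphi(v). \tag{5.4}$$

If a small $D\in\mathbb S^q$ has positive semidefinite compression to $E$, the Schur complement formula shows that $G(\bar x)+D$ is within $O(|D|^2)$ of $\mathbb S^q_+$. Hence

$$\operatorname{dist}(\Psi(\bar x+h)+u,K)=O(|u|^2).$$

Under Robinson's qualification, the distance to the feasible set is locally bounded by a constant times this residual [13; Thm. 2.87]. So there is a point $x'=\bar x+h+O(|u|^2)$ feasible for $u$.

Let $x=M^s_\delta(u,v)$, with $s>r$ as in Proposition 3.2. Comparison with $x'$, together with (5.4), gives

$$f^s(x,u)-\langle v,x-\bar x\rangle\le f(\bar x,0)+\varphi(v)+O(|u|^2).$$

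On the other hand, (3.1) at $(\bar x,0,v)$, with $y$ attaining $\varphi(v)$, gives

$$f^s(x,u)-\langle v,x-\bar x\rangle\ge f(\bar x,0)+\varphi(v)+\tfrac{s-r}2|x-\bar x|^2-\tfrac r2|u|^2 .$$

Thus $|x-\bar x|=O(|u|)$. Since $(x,v-s(x-\bar x))\in\operatorname{gph}\partial f_u$, property (A) follows.

*(B) is equivalent to (C).* The equation in (2.6) can be solved for $z$ exactly when

$$\langle\Gamma,Ah\rangle=\langle\nabla f_0(\bar x)-v,h\rangle\quad\text{for all }h\in T,$$

and $z$ is then an affine function of $(v,\Gamma)$. These conditions are solvable for $\Gamma\in\mathbb S(E)$ precisely when $v$ lies in a certain affine set $\mathcal V$. Their solution set is $P(v)+N$, where $P:\mathcal V\to L$ is affine and surjective. So the matrix multipliers at $v$ form the set $\Phi(P(v))$.

The mapping $P$ has an affine right inverse that sends $P(\bar v)$ to $\bar v$. Hence (B) holds if and only if $\Phi$ is Lipschitz on its domain near $P(\bar v)$. By Proposition 4.3, that is (C).

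It remains to identify the critical cone. In case (ii), formula (2.7) gives $\mathcal C=\ker A$, a subspace. In case (iii), $L\cap\mathbb S(W)=\mathbb RB$, so $\mathcal C=A^{-1}(\mathbb R_+B)$ is half of the subspace $A^{-1}(\mathbb RB)$. The last assertion of the theorem follows from (2.2). □
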